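# On the admissibility of Kendall's tau: usual and kernel-based estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether kernel-based estimators of conditional Kendall's tau can be uniformly improved in mean squared error. We first prove that, for every sample size $m\ge2$, an affine transformation $a\hat\tau_m+b$ of the usual Kendall's tau is admissible in the nonparametric model if and only if $a\ge0$ and $a+|b|\le1$. In particular, Kendall's statistic itself is admissible. We deduce that, in the locally constant model, the four estimators compared by Derumigny and Fermanian are admissible exactly when the kernel is uniform. No Stein effect appears when several conditional Kendall's taus are estimated together.

## 1. Introduction

Kendall's tau of a bivariate law $P$ with continuous margins is
$$\tau(P):=\mathbb E[g(\mathbf X_1,\mathbf X_2)],\qquad g(\mathbf x,\mathbf y):=\operatorname{sign}\{(x_1-y_1)(x_2-y_2)\},$$
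where $\mathbf X_1,\mathbf X_2$ are independent with law $P$. Its usual estimator $\hat\tau_m$ averages $g$ over the pairs of a sample of size $m$. Given a covariate $\mathbf Z$, the conditional Kendall's tau $\tau_{1,2|\mathbf Z=\mathbf z}$ is the same functional of the law of $\mathbf X$ given $\mathbf Z=\mathbf z$. It is estimated by giving kernel weights to the pairs [11].

Derumigny and Fermanian [8] observed that three equivalent formulas for this quantity produce three different estimators, all affine functions of a fourth, rescaled one. Their simulations favor the rescaled estimator, which is also preferred in [19]. This raises a finite-sample question. Can any of the four be discarded because some other estimator, of whatever form, is never worse and sometimes better? In other words, which of them are admissible?

To our knowledge, the answer is not known even without covariates. As a U-statistic, $\hat\tau_m$ has minimal variance among unbiased estimators [13], but this does not imply admissibility. For instance, the unbiased estimator of a covariance $\sigma_{12}$ has variance at least $\sigma_{12}^2/\binom m2$, so multiplying it by a constant slightly below one improves it uniformly. Admissible affine estimators are classical in exponential families [14], where they are functions of a sufficient statistic. Here, $\hat\tau_m$ is far from sufficient.

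The closest results are those of Cohen and Kuo [6] and of Meeden, Ghosh and Vardeman [15]. They work in models containing the discrete laws, and prove admissibility in every multinomial submodel by stepwise Bayes arguments. For a parameter such as a variance, this leads to $(m-1)/(m+1)$ times the U-statistic. That route does not answer our question, for two reasons.

First, $\hat\tau_m$ is inadmissible in some multinomial submodels. If $P$ is carried by two increasing segments in discordant position, then $\tau(P)\ge0$, whereas $\hat\tau_m$ can be negative. See [5] for a related phenomenon with plug-in estimators. Second, excluding discrete laws can destroy admissibility, as happens for the empirical distribution function [4, 20].

We determine all the admissible affine transformations of $\hat\tau_m$, for continuous laws and against arbitrary competitors. This settles the case of the four estimators. The proof borrows the stepwise principle of [3], the use of differential inequalities in the spirit of [2], and Dirichlet process priors, which were applied to Kendall's tau in [7]. Reducing arbitrary procedures to order-invariant ones has precedents in [16, 21].

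Section 2 defines the estimators, Section 3 states the results and Section 4 gives some exact risks. The proofs are in the appendix.

## 2. Definition of the estimators and of their risks

Let $(\mathbf X_i,\mathbf Z_i)$, $i=1,\dots,n$, be i.i.d. in $\mathbb R^2\times\mathbb R^p$. Fix a kernel $K\ge0$ and a bandwidth $h>0$. The *window* at $\mathbf z$ is $\{\mathbf y:K((\mathbf y-\mathbf z)/h)>0\}$. Let $w_{i,n}$ be the weights proportional to $K((\mathbf Z_i-\mathbf z)/h)$ with sum one, and set $s_n:=\sum_iw_{i,n}^2$. By Proposition 1 in [8], the four estimators are, almost surely,
$$\tilde\tau_{\mathbf z}=\frac1{1-s_n}\sum_{i\ne j}w_{i,n}w_{j,n}\,g(\mathbf X_i,\mathbf X_j),\qquad \hat\tau^{(k)}_{\mathbf z}=(1-s_n)\tilde\tau_{\mathbf z}+(k-2)s_n,\quad k=1,2,3.\tag{1}$$

Let $m$ be the number of covariates in the window, and $\hat\tau_m$ the usual Kendall's tau of the corresponding responses. By convention, $\tilde\tau_{\mathbf z}=\hat\tau_m=0$ if $m\le1$, and $s_n=0$ if $m=0$.

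We call $K$ *uniform* if it is almost everywhere constant on $\{K>0\}$. In this case, for $m\ge1$,
$$\tilde\tau_{\mathbf z}=\hat\tau_m,\qquad \hat\tau^{(k)}_{\mathbf z}=\Big(1-\frac1m\Big)\hat\tau_m+\frac{k-2}m.\tag{2}$$

The *risk* of an estimator is its mean squared error, summed over the components in the case of a vector. An estimator is *admissible* in a model if no other has a risk that is nowhere larger and somewhere smaller. Competitors are arbitrary measurable functions of the data, possibly randomized. They need not be based on ranks.

## 3. Theoretical results

### 3.1. Fixed sample sizes

In this subsection, $\mathcal P$ is either the set of all laws on $\mathbb R^2$ with continuous margins, or the set of all laws with a Lebesgue density. Define the triangle
$$\Delta:=\{(a,b):a\ge0,\ a+|b|\le1\}.$$

**Proposition 1 (Admissible affine estimators).** *For every $m\ge2$, the estimator $a\hat\tau_m+b$ of $\tau(P)$ is admissible in $\mathcal P$ if and only if $(a,b)\in\Delta$.*

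The proof is in A.1 and A.2. Kendall's statistic is a vertex of $\Delta$. By (2), $\hat\tau^{(1)}$ and $\hat\tau^{(3)}$ lie on the two adjacent edges, and $\hat\tau^{(2)}$ lies in the interior. So their failure to cover $[-1,1]$, which motivated the rescaling in [8], does not make them inadmissible.

**Remark 2.** The risk of a bounded estimator is continuous in total variation, and any competitor can be truncated to $[-1,1]$. Hence Proposition 1 also holds in every $L^1$-dense set of densities, such as the finite mixtures of Gaussian laws.

The next result rules out a James–Stein improvement.

**Proposition 3 (Several samples).** *Consider $d$ independent samples of sizes $m_1,\dots,m_d\ge0$, with laws $(P_1,\dots,P_d)\in\mathcal P^d$, and let $(a_l,b_l)\in\Delta$. Suppose an estimator of $(\tau(P_l))_{l\le d}$ has a risk nowhere larger than that of $(a_l\hat\tau_{m_l}+b_l)_{l\le d}$. Then the two estimators coincide almost surely under every $(P_1,\dots,P_d)$.*

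The proof is in A.3.

### 3.2. Kernel-based estimators

We now estimate $(\tau_{1,2|\mathbf Z=\mathbf z_l})_{l\le d}$ at given points $\mathbf z_1,\dots,\mathbf z_d$.

**Assumption 3.1.** The set $\{K>0\}$ is a bounded neighborhood of the origin. The windows $\mathcal W_1,\dots,\mathcal W_d$ at $\mathbf z_1,\dots,\mathbf z_d$ are disjoint.

The *locally constant model* $\mathcal M_0$ consists of the laws of $(\mathbf X,\mathbf Z)$ that have a Lebesgue density and whose conditional law of $\mathbf X$ given $\mathbf Z$ is constant on each window. There is no smoothing bias in this model.

**Assumption 3.2.** The model $\mathcal M$ contains $\mathcal M_0$. Each law in $\mathcal M$ has a Lebesgue density and specified conditional laws at $\mathbf z_1,\dots,\mathbf z_d$.

**Proposition 4 (Uniform kernels).** *Under Assumptions 3.1 and 3.2, if $K$ is uniform, the vectors $(\tilde\tau_{\mathbf z_l})_{l\le d}$ and $(\hat\tau^{(k)}_{\mathbf z_l})_{l\le d}$, $k=1,2,3$, are admissible in $\mathcal M$, for all $n$, $h$, $p$ and $d$.*

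The proof is in A.4. The result holds for $d\ge3$ although the components are asymptotically independent and Gaussian under the conditions of [8].

**Proposition 5 (Other kernels).** *Under Assumption 3.1, if $K$ is not uniform and $n\ge3$, the four estimators are inadmissible in $\mathcal M_0$. Each is improved by substituting $\hat\tau_m$ for $\tilde\tau_{\mathbf z}$ in (1).*

The proof is in A.5. The improved estimators have coefficients in $\Delta$. By Proposition 3, they cannot be improved further conditionally on the covariates.

**Remark 6.** Proposition 5 concerns $\mathcal M_0$ only; in larger models, unequal weights may reduce the smoothing bias. Proposition 4 uses the fact that the law of $\mathbf Z$ is unknown. If this law is known, admissibility in $\mathcal M_0$ still holds conditionally on the covariates, but we have not settled the unconditional question. Data-driven bandwidths and smoothness classes of fixed radius are not covered either.

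## 4. Numerical illustration

Take a uniform kernel, a law in $\mathcal M_0$, and condition on $m$. By (2), the risks of $\tilde\tau$ and $\hat\tau^{(k)}$ are $V:=\operatorname{Var}(\hat\tau_m)$ and $(1-1/m)^2V+(k-2-\tau)^2/m^2$. For a Gaussian copula with correlation $\varrho=\sin(\pi\tau/2)$, the classical variance formula is
$$V=\frac2{m(m-1)}\Big\{1-\tau^2+2(m-2)\Big(\frac19-\frac4{\pi^2}\arcsin^2\frac\varrho2\Big)\Big\}.$$

| $\tau$ | $-0.9$ | $-0.5$ | $0$ | $0.5$ | $0.9$ |
|---|---|---|---|---|---|
| $\hat\tau^{(1)}$ | 4.4 | 32.8 | 60.0 | 52.8 | 40.4 |
| $\hat\tau^{(2)}$ | 12.4 | 32.8 | 50.0 | 32.8 | 12.4 |
| $\hat\tau^{(3)}$ | 40.4 | 52.8 | 60.0 | 32.8 | 4.4 |
| $\tilde\tau$ | 5.3 | 37.4 | 61.7 | 37.4 | 5.3 |

*Table 1: Risks for $m=10$ and a Gaussian copula, multiplied by 1000.*

The table shows that none of the four estimators dominates another. Our results show that no estimator at all dominates any of them in the nonparametric model.

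## Appendix A. Proofs

We use three classical facts.

- *Ramsey's theorem.* If the $k$-subsets of an infinite set receive finitely many colors, then some infinite subset has all its $k$-subsets of one color.
- *The Erdős–Szekeres theorem* [9]. Among $L^2$ points of the plane without ties, some $L$ form a monotone sequence.
- *The Dirichlet process* [1, 10, 18]. For $\theta>0$ and a law $C$, there is a random discrete law $G=\sum_jg_j\delta_{\xi_j}$, with $\xi_j$ i.i.d. from $C$, that has the following property. If $Y_1,Y_2,\dots$ are i.i.d. from $G$ given $G$, then the law of $Y_{i+1}$ given $Y_1,\dots,Y_i$ is $(\theta C+\sum_{j\le i}\delta_{Y_j})/(\theta+i)$.

It is equivalent to estimate the probability of discordance $\eta:=(1-\tau)/2$. Let $I$ be the number of discordant pairs in the sample. The estimators with $(a,b)\in\Delta$ become the *affine rules*: the nondecreasing affine functions $T$ of $I$ with values in $[0,1]$. A competitor $T-\phi$ is at least as good as $T$ under a given law exactly when
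$$\mathbb E[\Gamma(\phi)]\ge0,\qquad \Gamma(\phi):=2\phi\,(T-\eta)-\phi^2.\tag{3}$$

The *pattern* of a sample is the permutation that maps the ranks of the first coordinates to those of the second. The permutation $\sigma\oplus\sigma'$ places $\sigma'$ to the right of $\sigma$ and above it, and $\sigma\ominus\sigma'$ places it to the right and below. A permutation is *separable* if it is empty or built from the one-point permutation $1$ by these two operations.

Let $\mathcal S$ be the set of copulas whose samples almost surely have separable patterns. It contains the Fréchet bounds $M$ and $W$, and is stable under ordinal sums and under the reflection $x_2\mapsto1-x_2$. Pattern probabilities are weakly continuous functions of the copula, so $\mathcal S$ is compact.

A *shuffle* of a permutation is the copula obtained by replacing its points with decreasing segments of prescribed masses, in the same relative positions. Shuffles of separable permutations belong to $\mathcal S$.

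We write $|u|$ for the sum of the coordinates of $u$, $\|u\|$ for its Euclidean norm, and $u^\nu:=\prod_ju_j^{\nu_j}$.

**Lemma 7.** *Every finite nonempty set $\mathcal V$ of multi-indices has an element $\nu^*$, called dominant, with the following property. If functions $F_\nu$ are continuous at $0$ and $\sum_{\nu\in\mathcal V}u^\nu F_\nu(u)\ge0$ for all small $u$ with positive coordinates, then $F_{\nu^*}(0)\ge0$.*

*Proof.* Take an integer $B$ larger than all coordinates of the elements of $\mathcal V$, and set $u_j=\varepsilon^{B^j}$. The monomials $u^\nu$ are then distinct powers of $\varepsilon$. Let $\nu^*$ give the smallest exponent, divide by $u^{\nu^*}$, and let $\varepsilon\to0$. $\Box$

### A.1. Proof of Proposition 1

If $a<0$, the risk is $a^2\operatorname{Var}(\hat\tau_m)+(1-a)^2\{\tau-b/(1-a)\}^2$, so the constant $b/(1-a)$ dominates. If $a\ge0$ and $a+|b|>1$, the estimator leaves $[-1,1]$ with positive probability under a Gaussian law, so its truncation dominates.

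The converse rests on the following lemma, which is proved in A.2.

**Lemma 8.** *Let $m\ge0$, let $T$ be an affine rule, and let $\phi$ be a function on the separable permutations of size $m$. If (3) holds under every $C\in\mathcal S$, then $\phi=0$.*

To reach arbitrary samples, we introduce a finite experiment $\mathcal E$. Fix any permutation $\rho$ of size $m$, and replace each of its points by a short segment, either increasing or decreasing. The parameter is $(u,C)$, where $u\in[0,1]^m$, $|u|\le1$ and $C\in\mathcal S$. The $j$-th segment has mass $u_j$. The remaining mass is carried by a copy of $C$ placed above and to the right of all the segments.

From a sample of size $m$, we observe the vector $\nu$ of counts in the segments, and the pattern $\pi$ of the other $m-|\nu|$ points. Note that $I=I_\nu+I(\pi)$, where $I_\nu$ depends only on $\nu$.

**Lemma 9.** *Let $T$ be an affine rule. If $\phi(\nu,\pi)$ satisfies (3) for every parameter of $\mathcal E$, then $\phi=0$.*

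*Proof.* Otherwise, let $\nu$ be dominant among the indices with $\phi(\nu,\cdot)\not\equiv0$. As $u\to0$, the estimand tends to $\eta(C)$. By Lemma 7, $\phi(\nu,\cdot)$ satisfies (3) under every $C\in\mathcal S$, with sample size $m-|\nu|$ and rule $T(\nu,\cdot)$. This is again an affine rule, so Lemma 8 gives a contradiction. $\Box$

Now let $m\ge0$ and let $T$ be an affine rule. Suppose that $T'$ has a risk nowhere larger on $\mathcal P$, and differs from $T$ with positive probability under some $P\in\mathcal P$. We derive a contradiction.

By strict convexity, $(T+T')/2$ is nowhere worse than $T$ and is strictly better at $P$. Truncate it to $[0,1]$, then average over the randomization and over the orderings of the sample. We obtain an estimator $T-\phi$, where $\phi$ is symmetric, $|\phi|\le1$, $P^m(\phi\ne0)>0$, and (3) holds on $\mathcal P$.

Ties have probability zero. So there are $\kappa>0$, a sign $\varsigma$, and bounded open rectangles $R_1,\dots,R_m$ with disjoint projections on both axes, such that
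$$B:=\{\varsigma\phi\ge\kappa\}\cap(R_1\times\dots\times R_m)$$
has positive $P^m$-measure. Let $\rho$ be the pattern of the rectangles, and fix a large integer $L$.

*Step 1: nearly monotone clusters.* Let $D_t(\mathbf x)$ be the dyadic square of side $2^{-t}$ containing $\mathbf x$. Let $B'$ be the set of points $(\mathbf x_1,\dots,\mathbf x_m)\in B$ at which $P^m(B\mid\prod_jD_t(\mathbf x_j))\to1$ as $t\to\infty$. By martingale convergence, $P^m(B')=P^m(B)$.

Draw independent points $\mathbf x_{j,i}$ from $P$, for $j\le m$ and $i\le L^2$. Applying Jensen's inequality once for each $j$ gives
$$\mathbb P\big((\mathbf x_{1,i_1},\dots,\mathbf x_{m,i_m})\in B'\text{ for all }i_1,\dots,i_m\big)\ge P^m(B')^{L^{2m}}>0.$$
Fix such a realization without ties. For each $j$, keep $L$ of the points $\mathbf x_{j,i}$ that form a monotone sequence. Let $Q_j$ be the average of the $L$ corresponding laws $P(\cdot\mid D_t(\mathbf x_{j,i}))$.

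For $t$ large, these squares lie in $R_j$ and have disjoint projections, and
$$(Q_1\otimes\dots\otimes Q_m)(B)\ge1-1/L.\tag{4}$$
Two draws from $Q_j$ fall in different squares with probability $1-1/L$. Hence $\eta(Q_j)$ is within $1/L$ of $0$ or of $1$.

*Step 2: removing the dependence on locations.* For large integers $i,i'$, the square $U(i,i'):=(i,i+1)\times(i',i'+1)$ lies above and to the right of all the $R_j$.

Take an outcome $(\nu,\pi)$ of $\mathcal E$, with $\pi$ of size $k$, and large integers $i_1<\dots<i_{2k}$. Independently, draw $\nu_j$ points from each $Q_j$ and one uniform point in each $U(i_s,i_{k+\pi(s)})$, $s\le k$. Let $\Phi(\nu,\pi;i_1,\dots,i_{2k})$ be the resulting mean of $\phi$.

Apply Ramsey's theorem successively to the finitely many outcomes $(\nu,\pi)$. This gives an infinite set $\Omega$ of integers on which each $\Phi(\nu,\pi;\cdot)$ is within $1/L$ of a constant $\phi_L(\nu,\pi)$. Along a subsequence of $L$, the function $\phi_L$ converges to some $\phi^*$, and each cluster $Q_j$ keeps the same direction. We use these directions and $\rho$ to define $\mathcal E$.

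*Step 3: passing to the limit.* Fix a parameter $(u,C)$. Choose separable permutations $\sigma_L$ of size $L$ whose pattern frequencies converge to the pattern probabilities of $C$. Samples from $C$ provide these almost surely.

Choose $i_1<\dots<i_{2L}$ in $\Omega$, and let $Q_0$ be uniform on $\bigcup_{s\le L}U(i_s,i_{L+\sigma_L(s)})$. The law
$$P_L:=\sum_{j=1}^mu_jQ_j+(1-|u|)Q_0$$
belongs to $\mathcal P$, and $\eta(P_L)$ tends to the estimand at $(u,C)$.

With probability $1-O(m^2/L)$, the observations from $Q_0$ occupy distinct squares and those from each $Q_j$ are monotone in its direction. Then $T=T(\nu,\pi)$. Moreover, the law of $(\nu,\pi)$ converges to its law in $\mathcal E$.

Condition on $\nu$ and on the distinct squares occupied by the observations from $Q_0$. The conditional mean of $\phi$ is $\phi^*(\nu,\pi)+o(1)$ uniformly, and that of $\phi^2$ is at least its square. Therefore
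$$0\le\mathbb E_{P_L}[\Gamma(\phi)]\le\mathbb E_{u,C}[\Gamma(\phi^*)]+o(1).$$
Lemma 9 yields $\phi^*=0$. But (4) gives $\varsigma\phi^*((1,\dots,1),\emptyset)\ge\kappa$, a contradiction. $\Box$

### A.2. Proof of Lemma 8

Suppose that $\phi(\sigma)\ne0$ for some separable $\sigma$.

First let $T$ be constant. Some ordinal sum of $M$ and $W$ has $\eta=T$. Add a shuffle of $\sigma$ as a further summand of small mass. Then $\sigma$ has positive probability, and $2|T-\eta|$ is smaller than every nonzero value of $|\phi|$. Thus $\Gamma(\phi)<0$ wherever $\phi\ne0$, contradicting (3).

Otherwise $m\ge2$, and we can write
$$T=\frac{2I+c}\lambda,\qquad\lambda=m(m-1)+c+c',\qquad c,c'\ge0.$$
Reflection, together with the change $(T,\eta,\phi)\mapsto(1-T,1-\eta,-\phi)$, exchanges $c$ and $c'$. So we assume $c\le c'$ and distinguish two cases. The first contains the four estimators in (2).

**Case 1: $c(c-2m)\le c'$.**

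*Reduction to a multinomial problem.* For $J\ge0$, consider the separable permutation $(\sigma\ominus1)\oplus1\oplus\dots\oplus1$, with $J$ final summands. Form its shuffle with masses $u_1,\dots,u_m$ on the points of $\sigma$ and masses $(1-|u|)w_0,\dots,(1-|u|)w_J$ on the other points, from left to right. Here $w$ is a probability vector.

The pattern of a sample is determined by the corresponding counts $(\nu,N)$. Consider the indices $\nu$ such that $\phi(\nu,N)\ne0$ for some $J$ and $N$. They include $(1,\dots,1)$. Fix the dominant one, and set $k:=|\nu|$ and $\psi(N):=\phi(\nu,N)$.

As $u\to0$, we have $\eta\to\|w\|^2$. So Lemma 7 gives, for all $J$ and $w$,
$$\mathbb E_w\big[2\psi(N)(T-\|w\|^2)-\psi(N)^2\big]\ge0,\tag{5}$$
where $N$ is multinomial with parameters $(m-k,w)$. Segment $0$ is discordant with all the segments of $\sigma$, hence
$$2I=(N_0+k)(N_0+k-1)+\sum_{j\ge1}N_j(N_j-1)-e,$$
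where $e\ge0$ is twice the number of concordant pairs among the $k$ points counted by $\nu$.

Introduce a homogeneous polynomial of degree $m$ and a differential operator:
$$\Psi(w):=w_0^k\sum_N\binom{m-k}{N}\psi(N)w^N,\qquad\mathcal D:=\sum_{j:\,w_j>0}w_j^2\,\partial_j^2.$$
On the simplex, (5) multiplied by $\lambda w_0^k/2$ reads
$$\mathcal D\Psi+(c-e-\lambda\|w\|^2)\Psi\ge\tfrac\lambda2\,w_0^k\,\mathbb E_w[\psi^2].$$
Consequently,
$$\Psi(w)>0\quad\Longrightarrow\quad\mathcal D\Psi(w)+(c-\lambda\|w\|^2)\Psi(w)>0.\tag{6}$$

*A maximum principle.* We show that $\Psi\le0$. Set $q:=1/(J+1)$ and
$$H(w):=\Big(\sum_jw_j^q\Big)^{c/q}\Big(\sum_jw_j\Big)^{m-c},\qquad v_j:=\frac{w_j^q}{\sum_iw_i^q}.$$
The function $H$ is homogeneous of degree $m$, and it is continuous and positive on the simplex. There, for $w_j>0$,
$$w_j\partial_j\log H=cv_j+(m-c)w_j,\qquad(w_j\partial_j)^2\log H=cq\,v_j(1-v_j)+(m-c)w_j(1-w_j).$$
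Using $w_j^2\partial_j^2=(w_j\partial_j)^2-w_j\partial_j$ and $\lambda+m-c=m^2+c'$, we obtain
$$\frac{\mathcal DH}H+c-\lambda\|w\|^2=\|mw-c(w-v)\|^2-(m^2+c')\|w\|^2+cq(1-\|v\|^2).\tag{7}$$

On the support of $w$, both $v_j$ and $w_j/v_j$ are nondecreasing in $w_j$. Their covariance under the probability vector $v$ is therefore nonnegative, that is, $v\cdot(w-v)\ge0$. Set $t:=w\cdot(w-v)$. Since $\|v\|^2\ge q$, it follows that
$$\|w-v\|^2\le t\le\|w\|^2-\|v\|^2\le\|w\|^2-q.$$
Hence the right-hand side of (7) is at most
$$c(c-2m)\,t-c'\|w\|^2+cq\ \le\ c'(t-\|w\|^2)+cq\ \le\ (c-c')q\ \le\ 0.$$

Suppose that $\Psi/H$ has a positive maximum $\mu$ on the simplex, attained at $w$. By homogeneity, $\Psi-\mu H$ is nonpositive on the whole orthant, and it vanishes at $w$. Its second derivative in each nonzero coordinate is thus nonpositive at $w$. Therefore, at this point,
$$\mathcal D\Psi+(c-\lambda\|w\|^2)\Psi\le\mu\big\{\mathcal DH+(c-\lambda\|w\|^2)H\big\}\le0,$$
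which contradicts (6). We have proved that
$$\mathbb E_w[\psi]\le0\quad\text{for all }J\text{ and all }w\text{ with }w_0>0.\tag{8}$$

*Contradiction near comonotonicity.* Fix $J$ such that $\psi\not\equiv0$, and take $x\in(0,1)^{J+1}$ with $|x|<1$. Apply (5) and (8) to the vector $w$ made of $x$ followed by $L$ masses equal to $(1-|x|)/L$. Let $L\to\infty$.

With probability tending to one, each added segment contains at most one observation. The pattern then depends only on the first $J+1$ counts, still denoted by $N$, with $|N|\le m-k$. Write $\bar\psi(N)$ and $\bar T(N)$ for the resulting values of $\psi$ and $T$. Then $\bar\psi\not\equiv0$, and in the limit
$$\mathbb E_x[\bar\psi]\le0,\qquad\mathbb E_x\big[2\bar\psi(\bar T-\|x\|^2)-\bar\psi^2\big]\ge0.$$

Let $N$ be dominant among the indices with $\bar\psi(N)\ne0$. Applied to these two inequalities, Lemma 7 gives $\bar\psi(N)<0$ and $2\bar\psi(N)\bar T(N)\ge\bar\psi(N)^2>0$. This is impossible because $\bar T\ge0$.

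**Case 2: $c(c-2m)>c'$.**

We show that $T$ is a Bayes estimator for a prior under which $\sigma$ can be observed. Set $A(\mathbf x,\mathbf y):=\mathbf 1\{(x_1-y_1)(x_2-y_2)\le0\}$. Call a copula $C$ *$r$-regular* if $\int A(\mathbf x,\mathbf y)\,C(d\mathbf y)=r$ for $C$-almost every $\mathbf x$. These are the copulas for which $\hat\tau_m$ is a degenerate U-statistic; see [17].

**Lemma 10.** *For every nonempty separable $\sigma$ and every $r\in(0,1/2)$, some $r$-regular copula in $\mathcal S$ gives positive probability to the pattern $\sigma$.*

*Proof.* The copulas $M$ and $W$ are $0$-regular and $1$-regular. Reflection changes $r$ into $1-r$. If $r_1,r_2>0$, the ordinal sum of an $r_1$-regular and an $r_2$-regular copula, with masses proportional to $1/r_1$ and $1/r_2$, is $r_1r_2/(r_1+r_2)$-regular.

By induction on the denominator, every rational $r\in[0,1]$ occurs in $\mathcal S$. Indeed, $i/j\in(0,1/2]$ is obtained from $r_1=1$ and $r_2=i/(j-i)$, and larger values follow by reflection.

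Regularity says that the first two moments of $\int A(\mathbf X,\mathbf y)\,C(d\mathbf y)$, with $\mathbf X\sim C$, are $r$ and $r^2$. These moments are linear combinations of pattern probabilities. By compactness, every $r\in[0,1]$ therefore occurs in $\mathcal S$.

Let $\mathcal R(\sigma)$ be the set of $r\in(0,1)$ for which the conclusion holds. If $r\in\mathcal R(\sigma)$, ordinal sums with regular copulas show that $(0,r/(1+r)]\subset\mathcal R(\sigma)$. The reflected operation shows that $[1/(2-r),1)\subset\mathcal R(\sigma)$. Thus a nonempty $\mathcal R(\sigma)$ contains points arbitrarily close to $1$, and hence contains $(0,1/2)$.

Finally, $\mathcal R(\sigma)$ is nonempty by induction on $\sigma$. This is clear for the one-point permutation. Use an ordinal sum for $\sigma_1\oplus\sigma_2$, and the reflected operation for $\sigma_1\ominus\sigma_2$. $\Box$

In Case 2 we have $c>2m$. So we can define $\theta>0$ and $r$ by
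$$c+c'=(2m+\theta)(\theta+1),\qquad c=(2m+\theta)(1+\theta r).$$
The first equation is equivalent to $\lambda=(m+\theta)(m+\theta+1)$. The inequality $c\le c'$ gives $r<1/2$.

The function $x\mapsto x(x-2m+1)$ is increasing on $[2m,\infty)$. It equals $c+c'$ at $2m+\theta$ and exceeds $c+c'$ at $c$. Hence $c>2m+\theta$, that is, $r>0$.

Take $C$ from Lemma 10, and let $G$ and $Y_1,Y_2,\dots$ be the associated Dirichlet process and sample. Define the pattern $\pi$ of $Y_1,\dots,Y_m$ by arranging equal points in decreasing position, so that $I=\sum_{i<j\le m}A(Y_i,Y_j)$. Set $\eta(G):=\iint A\,dG\,dG$.

Inequality (3) holds conditionally on $G$. To see this, keep the first $L$ atoms of $G$, renormalize their masses, apply (3) to the corresponding shuffle in $\mathcal S$, and let $L\to\infty$.

Set $\beta:=\theta C+\sum_{i\le m}\delta_{Y_i}$. Since $A(\mathbf y,\mathbf y)=1$ and $C$ is $r$-regular,
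$$\begin{aligned}\mathbb E[\eta(G)\mid Y_1,\dots,Y_m]&=\mathbb E[A(Y_{m+1},Y_{m+2})\mid Y_1,\dots,Y_m]=\frac{\iint A\,d\beta\,d\beta+m+\theta}{(m+\theta)(m+\theta+1)}\\&=\frac{(2I+m+2m\theta r+\theta^2r)+m+\theta}\lambda=T.\end{aligned}$$
Averaging (3) over $G$ now gives $\mathbb E[\phi(\pi)^2]\le0$. But with positive probability $Y_1,\dots,Y_m$ are distinct draws from $C$ with pattern $\sigma$. This contradicts $\phi(\sigma)\ne0$. $\Box$

### A.3. Proof of Proposition 3

The next lemma is a form of Gutmann's theorem [12]. We include its proof.

**Lemma 11.** *Consider $d$ independent experiments of type $\mathcal E$, with separate parameters, estimands $\eta_l$ and affine rules $T_l$. Let $\phi=(\phi_1,\dots,\phi_d)$ be a function of all the outcomes. If*
$$\mathbb E\Big[2\sum_l\phi_l\,(T_l-\eta_l)-\|\phi\|^2\Big]\ge0\tag{9}$$
*for all parameters, then $\phi=0$.*

*Proof.* We use induction on $d$, starting from Lemma 9. Write $x$ for the first outcome, $\vartheta$ for the first parameter, and $Y$ for the other outcomes. Suppose that $R:=\{x:\phi(x,\cdot)\not\equiv0\}$ is nonempty. When $\mathbb P_\vartheta(R)>0$, define two vectors indexed by $R$:
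$$\alpha_\vartheta(x):=\mathbb P_\vartheta(x\mid R),\qquad\gamma_\vartheta(x):=\alpha_\vartheta(x)\{T_1(x)-\eta_1(\vartheta)\}.$$

The closed convex hull of the $\gamma_\vartheta$ contains $0$. Otherwise, some vector $\psi$ would satisfy $\psi\cdot\gamma_\vartheta\ge1$ for all these $\vartheta$. A small positive multiple of $\psi$, extended by zero, would then contradict Lemma 9.

By compactness, the closed convex hull of the pairs $(\alpha_\vartheta,\gamma_\vartheta)$ contains some $(\alpha,0)$, where $\alpha$ is a probability vector on $R$. After division by $\mathbb P_\vartheta(R)$, inequality (9) is linear in this pair. Setting $\bar\phi_l:=\sum_x\alpha(x)\phi_l(x,\cdot)$, we obtain, for all remaining parameters,
$$2\sum_{l\ge2}\mathbb E[\bar\phi_l\,(T_l-\eta_l)]\ \ge\ \sum_x\alpha(x)\,\mathbb E\|\phi(x,Y)\|^2\ \ge\ \sum_{l\ge2}\mathbb E[\bar\phi_l^2].$$
By induction, $\bar\phi_l=0$ for $l\ge2$, so the middle term vanishes. Every value of $Y$ has positive probability for some parameter. Hence $\phi(x,\cdot)\equiv0$ whenever $\alpha(x)>0$, contradicting the definition of $R$. $\Box$

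We now repeat the reduction of A.1. A competitor that differs from the affine rules yields a bounded vector $\phi$ that is symmetric within each sample, satisfies (9) on $\mathcal P^d$, and is nonzero with positive probability under some $(P_1,\dots,P_d)$.

Define $B$ from one nonzero component of $\phi$, requiring disjoint projections of the rectangles within each sample. Step 1 applies unchanged to the product measure $\bigotimes_lP_l^{m_l}$.

In Steps 2 and 3, split the increasing sequence of integers into $d$ consecutive groups, and use the $l$-th group to locate the unit squares of the $l$-th sample. Ramsey's theorem is applied to the whole sequence, for each component of $\phi$ and each $d$-tuple of outcomes.

The limit $\phi^*$ satisfies (9) in a product of $d$ experiments of type $\mathcal E$, and it is nonzero by (4). This contradicts Lemma 11. $\Box$

### A.4. Proof of Proposition 4

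It suffices to show that a competitor that is nowhere worse on $\mathcal M_0$ equals the given estimator Lebesgue-almost everywhere. The two risks then agree on all of $\mathcal M$.

Let $\mathcal W_0$ be the complement of the windows. For $l=0,\dots,d$, fix a density $f_l$ that is positive exactly on $\mathcal W_l$. Let $\mathbf Z$ have density $(1-|u|)f_0+\sum_{l\ge1}u_lf_l$. Given $\mathbf Z$, let $\mathbf X$ have law $P_l$ when $\mathbf Z\in\mathcal W_l$, where $P_0$ is standard Gaussian and $P_1,\dots,P_d$ have arbitrary densities. These laws belong to $\mathcal M_0$.

Let $\nu$ be the vector of counts in the windows. Let $\mathcal V$ be the set of its values for which the two estimators differ on a set of positive measure, and suppose that $\mathcal V\ne\emptyset$. The reduction in risk achieved by the competitor is
$$\sum_{\nu\in\mathcal V}\frac{n!}{(n-|\nu|)!\prod_l\nu_l!}\,u^\nu(1-|u|)^{n-|\nu|}\,F_\nu(P_1,\dots,P_d)\ge0,$$
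where $F_\nu$ is the reduction conditionally on $\nu$, which does not depend on $u$. By Lemma 7, the dominant $\nu$ satisfies $F_\nu\ge0$ for all $P_1,\dots,P_d$.

Given this $\nu$, the responses in the windows form $d$ independent samples. The rest of the data is independent of them and has a known law, so it acts as a randomization. By (2) and Proposition 3, the two estimators coincide almost surely given $\nu$. Taking every $P_l$ Gaussian shows that they coincide almost everywhere on this event, contradicting $\nu\in\mathcal V$. $\Box$

### A.5. Proof of Proposition 5

Fix a window. Condition on the covariates and on the unordered set of responses in this window. Under $\mathcal M_0$, all assignments of these responses to the covariates in the window are equally likely. So each term $g(\mathbf X_i,\mathbf X_j)$ with nonzero weight in (1) has conditional mean $\hat\tau_m$, and so does $\tilde\tau_{\mathbf z}$. By Jensen's inequality, the substitution does not increase the risk.

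With positive probability, the window contains exactly three observations, their weights are not all equal, and exactly one pair $\{i,j\}$ is discordant. On this event,
$$\tilde\tau_{\mathbf z}=1-\frac{4w_{i,n}w_{j,n}}{1-s_n}$$
depends on the assignment. The improvement is therefore strict. $\Box$
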